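# Feasibility Seeking Is Universal: A Converse to Polyak's Theorem for Hard-Constrained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural solver for constrained optimization needs a final step that turns its prediction into a feasible point. FSNet runs gradient descent on a constraint violation, and guarantees feasibility when the violation is smooth and satisfies the Polyak–Łojasiewicz (PL) condition. We prove that this apparently special mechanism is the general one. Every Lipschitz iteration that converges linearly to a feasible set in $\mathbb R^n$ is reproduced exactly by constant-step gradient descent on a globally smooth, globally PL violation with $3n+2$ slack variables. The condition number is polynomial in the constants of the iteration and independent of the dimension. We then determine which constraints admit such a violation. The feasible sets must be linearly contractible, and this condition is sufficient. It is also exactly the condition for any continuous feasibility layer to preserve prediction accuracy. Slack variables are essential: without them, every compact smooth domain covered by the guarantee is a topological ball.

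## 1 Introduction

Neural networks can approximate the solution maps of parametric optimization problems cheaply, but their outputs usually violate the constraints [2]. Repair steps include projections, variable completion, iterated linearizations and learned homeomorphisms [3–6]. FSNet, due to Nguyen and Donti [1], starts gradient descent on a constraint violation at the network's prediction. Its feasibility guarantee comes from Polyak's theorem [7, 8], so it requires a violation that has a Lipschitz gradient and satisfies the PL condition.

The reach of this guarantee has been unclear. Which nonconvex constraints can satisfy it, if we may choose how violation is measured? Can a more elaborate repair procedure do anything that gradient descent cannot?

We answer both questions. The obvious attempt is to square the residual of a given repair iteration. This fails, because the iteration may jump over local minima of its own residual. In fact, some feasible sets have a linearly convergent repair iteration but are not the zero set of any smooth PL function of the original variables. Our key idea is to add a register that stores the next jump and one free coordinate that acts as a clock at every length scale.

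The paper has three main results.

- **A converse to Polyak's theorem.** Every linearly convergent Lipschitz repair iteration is, iterate for iterate, gradient descent on a smooth PL violation with slack variables. The overhead is polynomial and dimension-free.
- **The exact scope of the guarantee.** A Lipschitz family of feasible sets admits such a violation if and only if it is uniformly linearly contractible. Outside this class, no continuous layer of any design preserves prediction accuracy.
- **A separation due to slack variables.** For compact smooth domains, the guarantee without slack forces the feasible set to be a ball. With slack, it covers exactly the contractible domains, a strictly larger class.

## 2 Related Work

**Feasibility layers.** Projection layers [3] give guarantees for convex constraints. DC3 [4] and HardNet++ [5] treat nonlinear constraints iteratively. Homeomorphic projection [6] covers sets homeomorphic to a ball. These works, like [1], study particular constructions. We give a necessary and sufficient condition that applies to all continuous layers.

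**Minimizer sets of PL functions.** Minimizers of a $C^2$ PL function form a manifold [9]. The closest earlier result is by Boumal, Criscitiello and Rebjock [10]. They show that, up to diffeomorphism, the minimizer sets of $C^\infty$ globally PL functions on Euclidean spaces are the contractible manifolds without boundary. In particular, a compact one is a single point, so this theory excludes the usual feasible sets of inequality constraints. At the other extreme, every nonempty closed set minimizes a nonsmooth PL function [11].

Polyak's theorem and FSNet use the intermediate class of functions with Lipschitz gradient. Gradient flow gives necessary conditions for this class, including the existence of a mapping cylinder neighborhood [12]. We know of no published characterization.

**Converse theorems.** For a fixed smooth function, PL is necessary for a uniform linear decrease of the objective under gradient descent [13]. Converses to Banach's theorem make a convergent iteration contractive by changing the metric [14]. A flow with a strict Lyapunov function is a gradient flow for some Riemannian metric away from its equilibria [15]. Our result keeps the Euclidean metric, allows noninvertible iterations, and controls smoothness up to the solution set.

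**Borrowed ideas.** We obtain a Lyapunov function from robustness to perturbations, in the tradition of [16, 17]. Crossing a space with a circle or a line to remove a topological obstruction goes back to Mather [18] and Miller [19]. Our exact simulation uses spirals like those of Nash [20]. We also use Lasry–Lions regularization [21] and Wells's extension theorem [22]. Linear contractibility, and its use in building retractions, are standard in quantitative topology [23].

## 3 Feasibility Seeking with Slack Variables

Consider the parametric problem
$$\min_{y\in\mathbb R^n} f(y;x)\quad\text{s.t.}\quad y\in S(x),\qquad x\in\mathbb R^d,$$
where each $S(x)$ is nonempty and closed. The case $d=0$ is a single feasible set. A closed convex parameter domain reduces to $\mathbb R^d$ by projecting $x$ onto it. Write $D(y;x)=\operatorname{dist}(y,S(x))$.

Norms are Euclidean, and $B(y,R)$ is a closed ball. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Lipschitz and smoothness constants refer to all arguments jointly, including $x$.

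### 3.1 Violation functions

Let $s=(y,\sigma)$, where $\sigma\in\mathbb R^k$ is a vector of slack variables.

**Definition 1.** A function $\phi(s;x)\ge0$ is an *admissible violation* if it is $L$-smooth, satisfies
$$|\nabla_s\phi|^2\ge2\mu\phi$$
everywhere for some $0<\mu\le L$, and has zero sets obeying
$$S(x)\times\{0\}\ \subseteq\ \{s:\phi(s;x)=0\}\ \subseteq\ S(x)\times\mathbb R^k .$$
Its condition number is $\kappa=L/\mu$.

Thus $\phi$ is the squared violation of the constraint $\sqrt\phi\le0$, which describes the same feasible decisions. Feasibility seeking runs
$$s_{j+1}=s_j-\eta\nabla_s\phi(s_j;x)\tag{1}$$
and returns the $y$-block of the limit. By Polyak's theorem, every step with $0<\eta<2/L$ multiplies $\phi$ by at most $1-\mu\eta(2-\eta L)$.

### 3.2 General repair procedures

**Definition 2.** Let $M\ge2$ be an integer. A map $T(y;x)=y+b(y;x)$ is an *$M$-repair* if $b$ is $M$-Lipschitz and there is a $1$-Lipschitz residual $e\ge0$, vanishing exactly when $y\in S(x)$, such that
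$$|b(y;x)|\le Me(y;x),\qquad e(T(y;x);x)\le\Big(1-\frac1M\Big)e(y;x).\tag{2}$$

No convexity, invertibility or gradient structure is required. For the geometric results we use the following assumption, which is vacuous for a single set.

**Assumption 1.** The function $D$ is Lipschitz. Equivalently, $x\mapsto S(x)$ is Lipschitz in Hausdorff distance.

Under this assumption, Definition 2 covers every uniformly linearly convergent Lipschitz iteration. Suppose that $T$ is Lipschitz, fixes $S(x)$, and satisfies $D\circ T^N\le D/2$ for some $N$. Put $e=a\sum_{j<N}D\circ T^j$, with $a>0$ small enough that $e$ is $1$-Lipschitz. Then $aD\le e\le D$ and $e\circ T\le(1-a/2)e$, which gives (2) for large $M$.

We also consider layers that need not come from an iteration.

**Definition 3.** A map $r(y;x)\in S(x)$ is *accuracy-preserving* if, for some $C$,
$$|r(y;x)-y^\star|\le C|y-y^\star|\qquad\text{for all }x,\ y\text{ and }y^\star\in S(x).$$

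Equivalently, for every $1$-Lipschitz objective with a minimizer, the optimality gap after repair is at most $C$ times the prediction error. To recover the displayed inequality from this statement, take $f=|\cdot-y^\star|$.

## 4 Universality Analysis

We first show that feasibility seeking reproduces every repair iteration (Section 4.1). We then identify the feasible sets it covers (Section 4.2) and show that slack variables cannot be dropped (Section 4.3). The proofs are in Appendix A.

### 4.1 Every repair iteration is gradient descent

Gradient descent with step $1/L$ on an admissible violation is a $\lceil2\kappa\rceil$-repair for its zero set, with residual $\sqrt{2\phi/L}$. Our main theorem is the converse.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every $M$-repair $T$, there is an admissible violation $\phi$ with $3n+2$ slack variables such that:*

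1. *$\phi$ is $\tfrac32$-smooth, satisfies the PL condition everywhere with $\mu\ge M^{-c}$, and has zero sets $S(x)\times\{0\}^{3n+1}\times\mathbb R$.*
2. *Let $p=825M+2$. For every $R>0$ there is a fixed slack vector $\sigma_R$ such that, whenever $e(y;x)\le R$, iteration (1) with $\eta=1$ and $s_0=(y,\sigma_R)$ satisfies*
$$y\text{-block of }s_{pj}=T^j(y;x)\qquad\text{for all }j\ge0 .$$

The simulation is exact. On $\{e<R\}$, the two procedures have the same limit map and the same derivatives wherever these exist. They therefore define the same training loss.

The main difficulty is to obtain the PL inequality at every point. We first replace a jump of $T$ by a periodic flow that loads the jump into a register and then transfers it to $y$. A clock coordinate makes this flow autonomous. To keep the vector field Lipschitz, the clock must slow down near the feasible set, so we schedule the jumps in separate windows at each scale. The resulting flow is robustly stable, which yields a smooth PL function. Finally, a small perturbation of that function steers gradient descent exactly along the iterates of $T$.

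### 4.2 The feasible sets that admit a guarantee

A closed set $S$ is *$C$-linearly contractible* if, for every $y\in S$ and $R>0$, the set $S\cap B(y,R)$ can be contracted to a point inside $S\cap B(y,CR)$.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

- *(a) The sets $S(x)$ are $C$-linearly contractible, with one constant $C$.*
- *(b) There is a continuous accuracy-preserving layer.*
- *(c) There is an $M$-repair for some $M$.*
- *(d) There is an admissible violation with finitely many slack variables.*

*When these hold, $n+1$ slack variables suffice, with zero sets $S(x)\times\{0\}^n\times\mathbb R$.*

The theorem assumes no constraint qualification or boundary regularity. Condition (a) concerns one instance at a time, so the dependence on $x$ creates no further obstruction. For regular compact constraints, the criterion becomes purely topological.

**Corollary 1.** *Let $S=\{g\le0,\ h=0\}$ be nonempty and compact. Suppose that $g,h$ are $C^1$ and satisfy the Mangasarian–Fromovitz constraint qualification on $S$. Then $S$ has an admissible violation if and only if it is contractible.*

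### 4.3 Slack variables are necessary

**Proposition 1.** *Let $S\subset\mathbb R^n$, $n\ge2$, be a compact smooth $n$-manifold with boundary. If $S$ has an admissible violation without slack variables, then $S$ is homeomorphic to a closed ball.*

For such domains, the original guarantee therefore covers no topological type beyond that of homeomorphic projection [6].

Mazur [24] constructed a compact contractible smooth $4$-manifold whose boundary is not simply connected and whose double is the $4$-sphere. It embeds in $\mathbb R^4$ and is not a ball. By Corollary 1 and Theorem 2, it has a linearly convergent repair iteration. By Proposition 1, it has no admissible violation in the original variables.

## 5 Implications for Layer Design

**Existing Lipschitz layers are special cases.** Suppose that $r$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$, and retracts $\mathbb R^n$ onto $S(x)$. Then $r$ is a $(\lceil\Lambda\rceil+1)$-repair with residual $|r-y|/(\Lambda+1)$. On bounded inputs, Theorem 1 reproduces $r$ in $O(\Lambda)$ gradient steps. In our construction the $y$-block then stays fixed, so further unrolling does not enlarge its Jacobian.

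**Some constraints admit no reformulation of this kind.** No admissible violation exists for a set with a hole or several components. Disconnected feasible sets occur in AC optimal power flow [25]. Contractibility alone is also insufficient. The set $\{|y_2|=y_1^2,\ 0\le y_1\le1\}$ fails (a), because its points $(a,\pm a^2)$ can be joined only through the origin. In these cases, every globally defined layer must give up continuity or accuracy preservation.

**Fast feasibility does not imply bounded Jacobians.** The Koch arc is linearly contractible, so it has an admissible violation. It contains no nonconstant rectifiable curve, so it has no Lipschitz retraction. Hence the uniform Jacobian bound assumed in [1] cannot be derived from smoothness and PL.

## 6 Conclusion

With slack variables, smooth PL feasibility seeking includes every linearly convergent Lipschitz repair iteration. It covers exactly the feasible sets on which a continuous layer can preserve accuracy.

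These are results about expressive power. They concern a suitably chosen violation, which need not be the sum of squares of the original constraints. Its gradient is explicit along the simulated trajectories, but we do not give an efficient way to evaluate it elsewhere, and the exponent $c$ is large. Finding an efficient formula is a natural next problem. Another is to decide whether the free slack variable can be removed, so that the zero set becomes $S(x)\times\{0\}$.

## Appendix A: Analysis and Proofs

### A.1 Tools

We call a positive quantity *polynomial* if it is at most $M^c$ for an absolute constant $c$. Since $M\ge2$, this includes absolute constants.

**Fact 1.** A continuous map on $\mathbb R^N$ that vanishes on a closed set, and is locally $Q$-Lipschitz off that set, is $Q$-Lipschitz. To see this, cut a segment at its first and last points in the set.

**Fact 2 (Lasry–Lions [21]).** If $F$ is bounded and $Q$-Lipschitz and $\lambda>0$, then
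$$\mathcal R_\lambda F(q)=\sup_a\inf_{a'}\Big[F(q+a+a')+\frac{|a'|^2}{4\lambda}-\frac{|a|^2}{2\lambda}\Big]$$
is $Q$-Lipschitz and $(1/\lambda)$-smooth.

The operator fixes constants and commutes with translations and with adding constants. The extrema may be restricted to $|a|\le2\lambda Q$ and $|a'|\le4\lambda Q$. Hence, for two such functions,
$$F_1\le F_2\text{ on }B(q,6\lambda Q)\quad\Longrightarrow\quad\mathcal R_\lambda F_1(q)\le\mathcal R_\lambda F_2(q).\tag{A.1}$$

**Fact 3 (Wells [22]).** Values $F$ and gradients $G$ prescribed on a closed set $A\subset\mathbb R^N$ extend to a $1$-smooth function if, for all $q,q'\in A$,
$$F(q')\le F(q)+\tfrac12\langle G(q)+G(q'),q'-q\rangle+\tfrac14|q-q'|^2-\tfrac14|G(q)-G(q')|^2 .$$

### A.2 Construction of a global PL function

Fix an $M$-repair. Introduce a register $z\in\mathbb R^n$ and a clock $t\in\mathbb R$, and write
$$\xi=(x,y,z),\qquad q=(\xi,t),\qquad E=e(y;x)+|z|,\qquad\Omega=\{q:E>0\}.$$
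The function $E$ is $2$-Lipschitz.

**Proposition 2.** *There is a $1$-smooth function $\phi_1(q)$ with $0\le\phi_1\le E^2$ and zero set $\{E=0\}$ such that*
$$|\nabla_{(y,z,t)}\phi_1|^2\ge2\mu_1\phi_1,$$
*where $\mu_1\le1$ and $1/\mu_1$ is polynomial.*

The proof has four steps.

#### Step 1: A periodic flow that performs the jump

Put $\lambda_0=1/(6M^2)$. Let $\alpha,\beta\ge0$ be $1$-periodic symmetric tent functions, supported modulo $1$ on $[0,\frac12]$ and $[\frac12,1]$ respectively. Give each the integral $\log(1/\lambda_0)$ over one period. Define
$$X(\xi,\vartheta)=\alpha(\vartheta)\,(0,\,0,\,b(y;x)-z)+\beta(\vartheta)\,(0,\,z,\,-z).$$
This field vanishes at integer $\vartheta$. Its Lipschitz constant in $\xi$ is polynomial. Its norm and its Lipschitz constant in $\vartheta$ are at most a polynomial multiple of $E(\xi)$.

Set $\theta=1-1/(2M)$ and $P=12M^2\ge48$.

**Lemma 1.** *If $\xi$ is absolutely continuous and $\xi'=X(\xi,\vartheta)+\omega$ on $[\vartheta_0,\vartheta_1]$, then*
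$$E(\xi(\vartheta_1))\le P\Big(\theta^{\vartheta_1-\vartheta_0}E(\xi(\vartheta_0))+\int|\omega|\Big).$$

*Proof.* First let $\omega=0$. Over parts of the first and second half-periods, the flow maps are respectively
$$(y,z)\mapsto(y,\ \lambda z+(1-\lambda)b),\qquad (y,z)\mapsto(y+(1-\lambda)z,\ \lambda z),$$
with $\lambda\in[\lambda_0,1]$. As maps of $\xi$, they are $(1+M)$-Lipschitz and $2$-Lipschitz. The first multiplies $E$ by at most $1+M$, and the second does not increase $E$.

Over a full period, the intermediate register is $\bar z=b+\lambda_0(z-b)$. The final state is
$$\big(T(y;x)+\lambda_0(z-b)-\lambda_0\bar z,\ \ \lambda_0\bar z\big).$$
Both $|z-b|$ and $|\bar z|$ are at most $ME$. By (2), the final value of $E$ is at most $(1-1/M+3\lambda_0M)E=\theta E$.

Now allow $\omega$, and split the interval at the integers. All flow maps within one period are $3M$-Lipschitz. Telescoping over a fine partition shows that $\omega$ moves the endpoint of a piece by at most $3M\int|\omega|$, where the integral is over that piece.

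A complete period therefore takes $E$ to at most $\theta E+6M\int|\omega|$. An incomplete piece takes it to at most $2ME+6M\int|\omega|$. There are at most two incomplete pieces and at least $\vartheta_1-\vartheta_0-2$ complete ones. Combining these estimates and using $\theta\ge3/4$ proves the lemma. ∎

#### Step 2: An autonomous flow with a clock at every scale

For $j\in\mathbb Z$, put
$$\ell_j=P^{6j},\qquad H_j=P^{11}\ell_j=P^5\ell_{j+1}.$$
Let $\chi_j$ equal $1$ on $[\ell_j,H_j]$, vanish outside $(\ell_j/2,2H_j)$, and be linear in between. The cutoffs $\chi_i$ and $\chi_j$ have disjoint supports when $|i-j|\ge2$.

The *windows of level $j$* are the intervals
$$k\ell_j+[\ell_{j-1}/2,\ \ell_{j-1}],\qquad k\in\mathbb Z .$$
Windows of adjacent levels are disjoint. Indeed, modulo $\ell_{j-1}$, those of level $j$ lie in $[\ell_{j-1}/2,\ell_{j-1}]$, and those of level $j-1$ lie in $(0,\ell_{j-1}/2)$.

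Let $m=\lceil24M\log P\rceil$, so that $\theta^m\le P^{-12}$. In each window we run $m$ periods of $X$. With $\nu_j=2m/\ell_{j-1}$, define
$$Y(\xi,t)=\sum_j\ \sum_{I\text{ of level }j}\mathbf 1_I(t)\,\chi_j(E)\,\nu_j\,X\big(\xi,\nu_j(t-\min I)\big),\qquad V(q)=E\cdot(Y,1).$$

At most one summand is nonzero at any point, and the sum is locally finite on $\Omega$. Each summand is continuous because $X$ vanishes at phases $0$ and $m$. On its support, $\nu_jE$ is polynomial, and $\chi_j$ is $(2/\ell_j)$-Lipschitz. The bounds on $X$ and Fact 1 now give a polynomial $Q_0$ such that
$$|V|\le Q_0E,\qquad \operatorname{Lip}(V)\le Q_0.$$
The $x$-component of $V$ is zero.

For an absolutely continuous path $q(\tau)$ in $\Omega$, define its cost by
$$\mathcal C(q)=\int\frac{|\dot q-V(q)|}{E(q)}\,d\tau .$$
Put $\varepsilon=P^{-12}/(Q_0+1)$ and $K=P^{11}$.

**Lemma 2.** *Let $q:[0,\tau_1]\to\Omega$ have cost at most $\varepsilon$, and put $E_0=E(q(0))$. If $E\ge E_0/2$ along the path, then $\tau_1<1$ and $E\le KE_0$ along the path.*

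*Proof.* Choose $j$ with $4\ell_j<E_0\le4\ell_{j+1}$. Then $E>2\ell_j$ throughout. Let $I$ be the first window of level $j$ that starts at or after $t(0)$. It satisfies $\max I<t(0)+2\ell_j$.

Define the unperturbed clock $\tilde t(\tau)=t(0)+\int_0^\tau E$. Let $[0,\tau_2]$ be the maximal initial part of $[0,\tau_1]$ on which $E\le H_j$ and $\tilde t\le\max I$. Since $\tilde t$ has speed greater than $2\ell_j$, we have $\tau_2<1$.

On this interval, $|t-\tilde t|\le\varepsilon H_j$. Hence
$$\dot\xi=E\,Y(\xi,\tilde t)+\omega,\qquad\int_0^{\tau_2}|\omega|\le(Q_0+1)\varepsilon H_j=\ell_j/P.\tag{A.2}$$
Reparametrizing by $\tilde t$, or by the phase within a window, does not change the total perturbation in (A.2).

*The upper limit $H_j$ is never reached.* When $\ell_{j+1}\le E\le H_j$, we have $\chi_j=\chi_{j+1}=1$, and all other cutoffs vanish. The clock interval $[t(0),\max I]$ meets at most two windows of level $j$ and one of level $j+1$. It therefore splits into at most three window pieces and three gaps.

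While $E$ lies in this range, a window piece multiplies $E$ by at most $2P$, by Lemma 1 and (A.2). In a gap $Y=0$, so $E$ is multiplied by at most $2$. Starting from the most recent time at which $E\le4\ell_{j+1}$, we obtain
$$E\le(2P)^3\cdot2^3\cdot4\ell_{j+1}<H_j\qquad\text{on }[0,\tau_2].$$

*The window $I$ is never completed.* During $I$, levels $j\pm1$ have no window. Since $2\ell_j<E\le H_j$, we have $\chi_j=1$, and all more distant cutoffs vanish. If $\tilde t$ reached $\max I$, Lemma 1 would give
$$E\le P(\theta^mH_j+\ell_j/P)\le2\ell_j,$$
a contradiction.

Thus $\tau_2=\tau_1<1$, and $E\le H_j\le KE_0$. ∎

#### Step 3: A Lipschitz Lyapunov function

Put $\Gamma=\log(2K)/\varepsilon$. We claim that every absolutely continuous path $q:[0,\tau]\to\Omega$ satisfies
$$\log E(q(\tau))+\tau\log2-\Gamma\,\mathcal C(q)\le\log\big(2KE(q(0))\big).\tag{A.3}$$

Cut the path into stages. End a stage when $E$ first falls to half its value at the start of that stage, or when the stage has accumulated cost $\varepsilon$. There are finitely many stages, because $\log E$ and the accumulated cost are uniformly continuous along the path.

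By Lemma 2, each stage lasts less than one time unit and multiplies $E$ by at most $K$. A stage ended by halving does not increase $\log E+\tau\log2$. A stage ended by cost increases it by at most $\log(2K)=\Gamma\varepsilon$. The last, unfinished stage increases it by at most $\log(2K)$. This proves (A.3).

Let $U(q_0)$ be the supremum of the left side of (A.3) over all $\tau\ge0$ and all paths starting at $q_0$. Then
$$\log E\le U\le\log(2KE).$$
Concatenating paths gives
$$U(q(\tau))\le U(q(0))-\tau\log2+\Gamma\,\mathcal C(q).\tag{A.4}$$

Apply (A.4) to a segment in $\Omega$, traversed in either direction in a time tending to zero. The values of $U$ at its endpoints differ by at most $\Gamma\int|dq|/E$. Next apply (A.4) to integral curves of $V$, which have zero cost. This gives $\langle\nabla U,V\rangle\le-\log2$ wherever $U$ is differentiable.

Set $W=\exp U$ on $\Omega$ and $W=0$ elsewhere. By Fact 1, there is a polynomial $Q\ge1$ such that $W$ and $V$ are $Q$-Lipschitz and
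$$E\le W\le QE,\qquad|V|\le QW,\qquad\langle\nabla W,V\rangle\le-W/2\quad\text{a.e. on }\Omega.\tag{A.5}$$

#### Step 4: Dimension-free smoothing

Put $\epsilon_0=1/(8Q^2)$. For $i\in\mathbb Z$, define
$$W_i=\min\{\max\{W-2^{i-1},0\},\,2^{i+2}\},\qquad\widetilde W_i=\mathcal R_{\epsilon_02^i/(96Q)}W_i,$$
and set
$$F=\sum_{i\in\mathbb Z}2^i\,\widetilde W_i .$$
For $\widetilde W_i$, the radius in (A.1) is $\epsilon_02^i/16$. Over that distance $W$ changes by at most $2^i/128$. Also, $0\le\widetilde W_i\le2^{i+2}$. In particular, $F=0$ outside $\Omega$.

Fix $q\in\Omega$. Write $r=W(q)$ and $v=V(q)$, and choose $k$ with $2^k\le r<2^{k+1}$. On $B(q,\epsilon_0r)$ we have $\frac78r\le W\le\frac98r$. At almost every point of this ball,
$$\langle\nabla W,v\rangle\le-\tfrac7{16}r+Q^2\epsilon_0r\le-\tfrac14r .$$
Consequently, for $h>0$,
$$W(q'+hv)\le W(q')-hr/4\tag{A.6}$$
whenever the segment from $q'$ to $q'+hv$ lies in the ball.

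Near $q$, the function $\widetilde W_i$ vanishes for $i\ge k+3$ and equals $2^{i+2}$ for $i\le k-3$. Only five terms of $F$ can vary. Hence $F$ is $(480Q/\epsilon_0)$-smooth near $q$, and
$$0\le F(q)\le86r^2,\qquad|\nabla F(q)|\le8Qr.$$
These bounds show that $F$ is $C^1$ everywhere, with zero gradient outside $\Omega$. By Fact 1, it is globally smooth with a polynomial constant.

For $|i-k|\le2$, the radius in (A.1) is at most $\epsilon_0r/4$. Each $W_i$ is a nondecreasing function of $W$. Thus (A.1) and (A.6) give $\langle\nabla\widetilde W_i(q),v\rangle\le0$. For $i=k$, we have $W_k=W-2^{k-1}$ on $B(q,\epsilon_0r)$, so the bound improves to $-r/4$. Therefore
$$\langle\nabla F(q),v\rangle\le-2^kr/4\le-r^2/8.$$

The vector $v$ has no $x$-component, and $|v|\le Qr$. It follows that
$$|\nabla_{(y,z,t)}F(q)|^2\ge\frac{r^2}{64Q^2}\ge\frac{F(q)}{86\cdot64\,Q^2}.$$
Since $F\ge0$ and its gradient is nonzero on $\Omega$, it is positive there. Finally, $F\le86Q^2E^2$. Dividing $F$ by a sufficiently large polynomial constant proves Proposition 2. ∎

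### A.3 Proof of Theorem 1

We first implement one application of $T$ by gradient steps on a sequence of small functions. We then combine these functions with $\phi_1$. Introduce a second register $w\in\mathbb R^{2n}$.

**Lemma 3.** *Let $\delta>0$, $\rho=\sqrt n\,\delta$ and $p=825M+2$. There are $1$-smooth functions $\psi_0,\dots,\psi_{p-1}$ of $(x,y,z,w)$ with*
$$|\psi_l|\le2\rho^2,\qquad|\nabla\psi_l|\le2\rho,$$
*such that the following holds. If $e(y;x)\le\delta$, successive unit gradient steps in $(y,z,w)$ take $(y,0,0)$ to $(T(y;x),0,0)$. Every point visited has $E\le2M\rho$ and $|w|\le\rho$.*

*Proof.* We use a consequence of Fact 3. Let $a$ denote one of the blocks $z,w$, and let $A\subset\{|a|\le\rho\}$ be closed. Suppose that a field $G$ on $A$ satisfies
$$|G|\le\frac\rho5,\qquad|G(q)-G(q')|\le\frac{|q-q'|}5,\qquad|\langle G(q),q'-q\rangle|\le\frac{|q-q'|^2}5.\tag{A.7}$$
Extend $G$ by zero to $\{|a|\ge2\rho\}$. The inequalities persist, because this set is at distance at least $\rho$ from $A$.

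Since $\frac14-\frac15-\frac1{100}>0$, Fact 3 gives a $1$-smooth function with value $0$ and gradient $G$ on both sets. Every point is within $2\rho$ of $\{|a|\ge2\rho\}$, so this function satisfies the required size bounds.

Let $\Pi$ be the projection onto $B(0,\delta)\subset\mathbb R^n$. Below, trigonometric functions and products of vectors act coordinatewise. Components of $G$ that are not specified are zero. We use four operations.

**Load.** On $A=\{z=0\}$, take $G_z=-\frac15\Pi(b/M)$. This field is normal to $A$ and satisfies (A.7). If $e\le\delta$, its gradient step sets $z=b/(5M)$.

**Wind.** Put
$$\mathsf c(y)=\frac\delta5\Big(\cos\frac y\delta,\ \sin\frac y\delta\Big).$$
This map is $\frac15$-Lipschitz and has norm $\rho/5$. On $A=\{w=0\}$, take $G_w=-\mathsf c(y)$. Again (A.7) holds, and the step sets $w=\mathsf c(y)$.

**Move.** On $A=\{w=\mathsf c(y)\}$, put $v=\Pi(z)/55$ and take
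$$G_y=-v,\qquad G_w=\Big(-5v\sin\frac y\delta,\ \ 5v\cos\frac y\delta\Big).$$
Then $|G|\le6\delta/55$. Write $\Delta$ for the change from $q$ to $q'$, where $q,q'\in A$. We have
$$|\Delta G|\le6|\Delta v|+5\|v\|_\infty\frac{|\Delta y|}\delta\le\frac{11}{55}|q-q'|.$$
The sine subtraction formula gives
$$\langle G(q),q'-q\rangle=-\sum_iv_i\Big(\Delta y_i-\delta\sin\frac{\Delta y_i}\delta\Big).$$
Because $|h-\sin h|\le h^2/2$, its absolute value is at most $|\Delta y|^2/110$. Thus (A.7) holds. The step adds $v$ to $y$, leaves $z$ unchanged, and ends with $|w|\le\rho/5+\delta/11\le\rho$.

**Erase.** For $a=z$ or $a=w$, use the function
$$\int_0^{|a|}\max\{0,\min\{h,2\rho-h\}\}\,dh .$$
It is $1$-smooth and satisfies the size bounds. If $|a|\le\rho$, its gradient step sets $a=0$.

Apply Load once. Then apply Wind, Move and Erase $w$, in that order, $275M$ times. Finish with Erase $z$. Each Move adds $b/(275M)$ to $y$, where $b$ is evaluated at the original input. The final point is therefore $(T(y;x),0,0)$.

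Throughout, $y$ stays within $M\delta$ of its initial value and $|z|\le\delta/5$. Hence $E\le(M+\frac65)\delta\le2M\rho$. ∎

**Adding a countdown variable.** Let $\phi_2=\phi_1+\frac12|w|^2$. It is $1$-smooth and satisfies PL in $(y,z,w,t)$ with constant $\mu_1$. Add one more variable $u\in\mathbb R$, and write $s=(y,z,w,u,t)$.

Fix a function $\mathcal M(a_1,a_2)$ that is smooth, positive and homogeneous of degree one on the closed quadrant minus the origin, and that equals $a_2$ when $a_1\le a_2$. Put $\mathcal M(0,0)=0$ and
$$\phi_3=\mathcal M(\phi_2,\ u^2/2).$$
The function $\mathcal M$ is comparable to $a_1+a_2$. Its first derivatives are bounded, and its second derivatives are $O(1/(a_1+a_2))$. Since $|\nabla\phi_2|^2\le2\phi_2$, the chain rule and Fact 1 show that $\phi_3$ is smooth with an absolute constant.

The two arguments of $\mathcal M$ depend on different variables. By Cauchy–Schwarz and Euler's identity,
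$$|\nabla_s\phi_3|^2\ge2\mu_1\big(a_1(\partial_1\mathcal M)^2+a_2(\partial_2\mathcal M)^2\big)\ge\frac{2\mu_1\mathcal M^2}{a_1+a_2}.$$
Thus, for an absolute $c_1\ge1$, the function $\phi_3$ is $c_1$-smooth and
$$\phi_3\ge u^2/c_1,\qquad|\nabla_s\phi_3|^2\ge2(\mu_1/c_1)\phi_3.\tag{A.8}$$
Its zero set is $\{e=0,\ z=0,\ w=0,\ u=0\}$.

**Inserting the operations.** Put $\gamma=1/(4c_1pM)$ and $u_k=(1-\gamma)^k$ for $k\in\mathbb Z$. Note that
$$(1-\gamma)^p\ge1-1/M\ge\tfrac12.\tag{A.9}$$
Let $0<\epsilon_1\le\gamma$, to be fixed below. Set $\rho_i=\epsilon_1u_{ip}$ and $\delta_i=\rho_i/\sqrt n$. For $k=ip+l$ with $0\le l<p$, let $\psi^{(k)}$ be the function $\psi_l$ of Lemma 3 for $\delta=\delta_i$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ near zero and is supported in $(-\frac14,\frac14)$. Define
$$\psi=\sum_{k\in\mathbb Z}\zeta\Big(\frac{u-u_k}{\gamma u_k}\Big)\psi^{(k)},\qquad\phi=\gamma\phi_3+\psi .$$
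The summands have disjoint supports and vanish for $u\le0$. On the $k$th support, $\rho_i\le2\epsilon_1u_k\le3\epsilon_1u$. The product rule and Fact 1 give, for an absolute $c_2$,
$$|\psi|\le c_2\epsilon_1^2u^2,\qquad|\nabla\psi|\le c_2\epsilon_1|u|,\qquad\operatorname{Lip}(\nabla\psi)\le1+c_2\epsilon_1/\gamma .$$

By (A.8), we can choose $\epsilon_1<1/(7M)$, with $1/\epsilon_1$ polynomial, such that
$$|\psi|\le\tfrac12\gamma\phi_3,\qquad|\nabla\psi|\le\tfrac12\gamma|\nabla_s\phi_3|,\qquad\operatorname{Lip}(\nabla\psi)\le\tfrac54 .$$
Then $\phi$ is nonnegative and $\frac32$-smooth, and it has the same zero set as $\phi_3$. It satisfies PL with constant $\gamma\mu_1/(6c_1)$. This proves part 1.

**Following the iterates.** Suppose that $u=u_k$ with $k=ip+l$, and that $(y,z,w)$ is a point visited in Lemma 3 for $\delta_i$. Then
$$\phi_2\le E^2+\tfrac12|w|^2\le5M^2\rho_i^2<\tfrac12u_k^2 .$$
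Near this point, therefore, $\phi=\frac\gamma2u^2+\psi^{(k)}$. A unit gradient step sends $u_k$ to $u_{k+1}$, fixes $t$, and performs the prescribed operation on $(y,z,w)$.

If $e(y;x)\le\delta_i$, it follows that $p$ steps map
$$(y,0,0,u_{ip},0)\ \longmapsto\ (T(y;x),0,0,u_{(i+1)p},0).$$
By (2) and (A.9), the new residual is at most $\delta_{i+1}$, so the argument repeats. Given $R$, choose $i$ with $\delta_i\ge R$ and set $\sigma_R=(0,0,u_{ip},0)$. This proves part 2. ∎

### A.4 Proof of Theorem 2

**(c) ⇒ (d).** This is Proposition 2, which also gives the last assertion of the theorem.

**(d) ⇒ (b).** Run (1) with $\eta=1/L$ from $s_0=(y,0)$. Polyak's theorem and the inequality $|\nabla\phi|^2\le2L\phi$ give
$$|s_{j+1}-s_j|\le(1-1/\kappa)^{j/2}\sqrt{2\phi(s_0;x)/L}.\tag{A.10}$$
The iterates converge locally uniformly in $(y,x)$ to a zero of $\phi$. The $y$-block $r(y;x)$ of the limit is therefore continuous and feasible.

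Since $S(x)\times\{0\}$ consists of minimizers, $\phi(s_0;x)\le LD^2/2$. Summing (A.10) gives $|r-y|\le2\kappa D$. Hence $r$ is accuracy-preserving with constant $1+2\kappa$.

**(b) ⇒ (a).** The layer fixes $S(x)$. For $y_0\in S(x)$, the homotopy $r((1-\lambda)y+\lambda y_0;x)$, $0\le\lambda\le1$, contracts $S(x)\cap B(y_0,R)$ inside $S(x)\cap B(y_0,CR)$.

**(a) ⇒ (c).** In this part, constants may depend on $n$, $d$, $C$ and the Lipschitz constant of $D$.

*Step 1: A continuous retraction for one set.* Let $S$ be $C$-linearly contractible. Take a locally finite triangulation of $\mathbb R^n\setminus S$ in which each simplex has diameter at most its distance from $S$. Map each vertex to a nearest point of $S$.

Suppose that this map $r_S$ has been extended to the $k$-skeleton with $|r_S(y)-y|\le a_k\operatorname{dist}(y,S)$, where $a_0=1$. Consider a $(k+1)$-simplex at distance $\rho$ from $S$, with a vertex $v$. Its boundary maps into $S\cap B(r_S(v),(2a_k+3)\rho)$. Linear contractibility extends the map over the simplex, with $a_{k+1}=C(2a_k+3)+3$.

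Set $r_S(y)=y$ on $S$. We obtain a continuous retraction with
$$|r_S(y)-y|\le C_1\operatorname{dist}(y,S),\qquad C_1=a_n.\tag{A.11}$$

*Step 2: Uniformly Lipschitz local approximations.* Fix $\epsilon\in(0,1)$ and $R\ge1$. We claim that one constant $\Lambda$ has the following property. For each $C$-linearly contractible $S\subset\mathbb R^n$ and each $y_0$ at distance $\rho>0$ from $S$, there is a $\Lambda$-Lipschitz map $\pi:\mathbb R^n\to\mathbb R^n$ such that, on $B(y_0,R\rho)$,
$$\operatorname{dist}(\pi(y),S)\le\epsilon\rho,\qquad|\pi(y)-y|\le C_1\operatorname{dist}(y,S)+\epsilon\rho.\tag{A.12}$$

Rescale so that $y_0=0$ and $\rho=1$. On $B(0,R+C_1(R+1)+1)$, the distance functions of all these sets form a totally bounded family, by Arzelà–Ascoli. Choose a finite $\epsilon'$-net from the family, where $\epsilon'=\epsilon/(C_1+2)$.

For each set in the net, approximate its retraction within $\epsilon'$ on $B(0,R)$ by a globally Lipschitz map. By (A.11), this map satisfies (A.12) for every set whose distance function is within $\epsilon'$ of that net element. Take $\Lambda$ to be the largest of the finitely many Lipschitz constants.

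*Step 3: Gluing.* Let $D$ be $H$-Lipschitz, with $H\ge1$. For $a=(y_a,x_a)$ in $\{D>0\}$, put $\varrho_a=\epsilon D(a)/(10H)$. This radius is a $\frac1{10}$-Lipschitz function of $a$.

Choose a maximal set of centers for which the balls $B(a,\varrho_a/4)$ are disjoint. The balls $B(a,\varrho_a)$ then cover $\{D>0\}$. If two doubled balls $B(a,2\varrho_a)$ meet, their radii differ by a factor at most $3/2$. By volume comparison and greedy coloring, the doubled balls split into $J$ families of pairwise disjoint balls. They are locally finite in $\{D>0\}$, and $J$ depends only on $n+d$, not on $\epsilon$.

Now fix
$$A=(1+C_1)^J,\qquad\epsilon=\frac1{8A},\qquad R=5A.$$
Let $\pi_a$ be the map of Step 2 for $S(x_a)$ and $y_a$. Let $\chi_a$ be a $(1/\varrho_a)$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $B(a,\varrho_a)$ and to $0$ outside the doubled ball. For $D(y;x)>0$, define $y^0=y$ and
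$$y^i=y^{i-1}+\sum_{a\text{ in family }i}\chi_a(y,x)\big(\pi_a(y^{i-1})-y^{i-1}\big),\qquad i=1,\dots,J.$$

Write $D=D(y;x)$ and $D_i=D(y^i;x)$. If $\chi_a(y,x)>0$, then $\frac56D\le D(a)\le\frac54D$. Moreover, the distance functions of $S(x)$ and $S(x_a)$ differ by at most $\epsilon D/4$. As long as (A.12) applies, it gives
$$|y^i-y^{i-1}|\le C_1(D_{i-1}+2\epsilon D),\qquad D_i+2\epsilon D\le(1+C_1)(D_{i-1}+2\epsilon D).$$
It follows that $|y^i-y|\le3AD$. This keeps $y^i$ in every relevant ball $B(y_a,RD(a))$, so the estimates hold at all stages by induction.

At some stage $i$, a cutoff equals $1$. Then $D_i\le2\epsilon D$ by (A.12), and hence
$$D_J\le4\epsilon AD=D/2.$$

Each stage is locally Lipschitz with a uniform constant, because a cutoff with slope $O(1/D)$ multiplies a vector of size $O(D)$. Define $b=y^J-y$ on $\{D>0\}$ and $b=0$ elsewhere. Then $|b|\le3AD$, and Fact 1 shows that $b$ is Lipschitz. With $e=D/H$, it defines an $M$-repair for large $M$. ∎

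### A.5 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** A compact linearly contractible set is contractible, so Theorem 2 gives necessity.

For sufficiency, the constraint qualification makes $\{h=0\}$ a $C^1$ manifold near each point of $S$. In a chart, the active inequalities have a common direction of strict decrease. By the implicit function theorem, they cut out the epigraph of a Lipschitz function. Each point therefore has a neighborhood in $S$ that is bi-Lipschitz to a convex set.

By compactness, there is $R_0>0$ such that every $S\cap B(y,R)$ with $y\in S$ and $R\le R_0$ lies in one of finitely many such neighborhoods. Straight-line contraction in the chart gives linear contractibility at these scales. For $R>R_0$, use a contraction of all of $S$, which stays within distance $(\operatorname{diam}S/R_0)R$ of $y$. Theorem 2 now applies. ∎

**Proof of Proposition 1.** Summing (A.10) gives $\operatorname{dist}(y,S)\le2\kappa\sqrt{2\phi(y)/L}$, so $\phi$ is proper. The flow of the locally Lipschitz field $\nabla\phi/|\nabla\phi|^2$ yields a homeomorphism
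$$\mathbb R^n\setminus S\ \cong\ \Sigma\times(0,\infty),\qquad\Sigma=\{\phi=1\},$$
in which $\phi$ is the second coordinate.

We use a standard observation. If $A_1\subset A_2\subset A_3\subset A_4$, and the inclusions $A_1\subset A_3$ and $A_2\subset A_4$ are homotopy equivalences, then all the inclusions are homotopy equivalences.

Interleave the sets $\{0<\phi<a\}$ with open outer collars of $\partial S$. This shows that $\Sigma$ is homotopy equivalent to $\partial S$. Next interleave the sets $\{\phi>a\}$ with complements of large balls. This shows that $\Sigma$ is homotopy equivalent to the $(n-1)$-sphere.

By the topological Poincaré theorem of Smale, Freedman and Perelman, a closed smooth manifold homotopy equivalent to a sphere is homeomorphic to it. Thus $\partial S$ is a topological sphere, and it is bicollared because it is smooth. Brown's generalized Schoenflies theorem [26] states that a bicollared $(n-1)$-sphere in $\mathbb R^n$ bounds a topological closed ball. That ball is $S$. ∎
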